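# Universality of Kronecker Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker trend filtering (KTF) smooths data on a $d$-dimensional lattice by penalizing $\|D\theta\|_1$, the sum of absolute differences of order $k+1$ along the coordinate axes. When $d=1$ or $k=0$, a fit is described by its knots or its constant patches. We ask what replaces these descriptions when $k\ge1$ and $d\ge2$, and find that the structure can be arbitrary. Every least squares problem over a rational polyhedral cone occurs, with its design perturbed as little as we like, as the restriction of KTF to an open set of responses. Consequently, high-accuracy KTF in two dimensions is as hard as dense linear programming, and computing its degrees of freedom is as hard as computing the rank of a dense matrix.

The linear-time algorithm for degrees of freedom in Sadhanala et al. (2021) fails on a $6\times6$ lattice, and under Gaussian noise its bias is of order $n$ at any fixed tuning parameter. We also show that every signal $\theta$ lies within $O(\|D\theta\|_q)$, in every $\ell_q$ norm, of a signal with a single degree of freedom beyond the unpenalized polynomials. In the worst case, $n/2$ degrees of freedom do no better.

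## 1 Introduction

Consider responses $y\sim N(\theta_0,\sigma^2I)$ indexed by the $n=N^d$ sites of the lattice $[N]^d$. For an order $k\ge0$ and a tuning parameter $\lambda>0$, the Kronecker trend filtering estimate is

$$
\hat\theta_\lambda(y)=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1, \tag{1}
$$

where $D$ collects all axis-parallel differences of order $k+1$. It was proposed by Sadhanala et al. (2017). Sadhanala et al. (2021) proved that it is minimax optimal, up to log factors, over the associated total variation classes.

The operator $D$ is fixed, local and translation invariant, so one might expect the zeros of $D\hat\theta$ to impose only simple constraints. This paper asks which systems of linear constraints they can impose. For $k\ge1$ and $d\ge2$, the answer is all rational ones.

### 1.1 Review: windows and degrees of freedom

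Put $m=k+1$ and assume $N>m$. A *window* is a set $w=\{x,x+e_j,\dots,x+me_j\}$ of lattice sites. The rows of $D$ are indexed by windows:

$$
(D\theta)_w=\sum_{i=0}^m\gamma_i\,\theta(x+ie_j),\qquad \gamma_i=(-1)^{m-i}\binom mi .
$$

The null space $\mathcal P$ of $D$ consists of the polynomials of degree at most $k$ in each variable, and has dimension $\kappa=m^d$. Call $w$ *tight* for $\theta$ if $(D\theta)_w=0$, and define

$$
V(\theta)=\{\eta:(D\eta)_w=0\text{ for all }w\text{ tight for }\theta\},\qquad \widehat{\mathrm{df}}(\theta)=\dim V(\theta).
$$

By Tibshirani and Taylor (2012), the degrees of freedom $\mathrm{df}(\hat\theta)=\sigma^{-2}\sum_i\mathrm{Cov}(y_i,\hat\theta_i)$ equals $\mathbb E\,\widehat{\mathrm{df}}(\hat\theta)$. For $d=1$, $\widehat{\mathrm{df}}$ is the number of knots plus $m$. For $k=0$, it is the number of connected constant patches.

From now on $k\ge1$ and $d\ge2$ unless we say otherwise. Constants $C,c>0$ depend only on $k,d$ and may change between occurrences.

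### 1.2 A small example

A *piece* of $\theta$ is a maximal axis-parallel segment of more than $m$ sites on which $\theta$ is a polynomial of degree at most $k$. Start with some sites marked, and mark a whole piece whenever $m$ of its sites are marked. The starting set is a *seed set* if every site is eventually marked. Let $\mathrm{seed}(\theta)$ be the smallest size of a seed set.

An element of $V(\theta)$ is determined by its values on a seed set, so $\mathrm{seed}(\theta)\ge\widehat{\mathrm{df}}(\theta)$. Algorithm 3 of Sadhanala et al. (2021, Appendix D) builds a seed set in linear time and reports its size as $\widehat{\mathrm{df}}(\theta)$. Its analysis assumes that arbitrary values on the seeds extend to an element of $V(\theta)$.

That assumption can fail. Take $k=1$, $d=2$ and

$$
\theta=\begin{pmatrix}
0&0&0&0&0&0\\
0&1&1&0&1&0\\
0&0&0&0&1&0\\
0&1&0&0&0&0\\
0&1&0&1&1&0\\
0&0&0&0&0&0
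\end{pmatrix}.
$$

The pieces are the four sides and four runs of zeros arranged in a pinwheel. The eight sites holding a 1 are unconstrained. Given $\eta\in V(\theta)$, subtract a bilinear function so that $\eta$ vanishes at the corners, and hence on the sides. Going clockwise around the central $2\times2$ block, each entry of $\eta$ is then $3/2$ times the previous one. These entries must vanish, so $\widehat{\mathrm{df}}(\theta)=4+8=12$.

Modulo 13, however, $(3/2)^4=1$, and the same equations have a solution space of dimension 13. The marking rule is equally valid modulo 13. Thus $\mathrm{seed}(\theta)\ge13$, and the algorithm is wrong in whatever order it visits the pieces.

### 1.3 Related work

**Universality in optimization.** Linear programming reduces to three-way transportation problems (De Loera and Onn, 2006), to the local marginal polytope (Průša and Werner, 2015), and to two-commodity flow (Ding et al., 2022). Closest to our setting, Kyng and Zhang (2017) reduce general linear systems to those arising in interior point methods for isotropic total variation. These reductions encode the input in a graph, its weights, or the constraints. Ours uses an unconstrained estimator whose penalty depends only on the lattice size, and encodes the input in the responses. We borrow two devices from circuit design: crossing wires by three additions (see McColl, 1981), and systolic matrix multiplication (Kung and Leiserson, 1979).

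**Dimension counting.** Cycles of segments are known to complicate the dimension of spline spaces on T-meshes (Li and Chen, 2011), and the pinwheel is a lattice relative of these. Bounding a nullity by a marking process is the idea behind zero forcing (AIM Group, 2008). Our exact algorithm is nested dissection (George, 1973; see Alon and Yuster, 2013, for rank computations).

**Extreme points.** Signals with $\widehat{\mathrm{df}}=\kappa+1$ are, modulo $\mathcal P$, the vertices of the balls $\{\|D\theta\|_1\le\rho\}$. Johansen (1974) and Bronshtein (1978) showed that extremal convex functions of several variables are dense among convex functions. Ambrosio et al. (2023, 2024) study extreme points for the Hessian–Schatten variation. These are qualitative continuum results of second order. Theorem 4 gives a sharp approximation rate on a fixed lattice, at every order.

### 1.4 Summary and outline

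- In Section 2, we embed arbitrary cone-constrained quadratic programs in KTF, and deduce a reduction from linear programming.
- In Section 3, we relate degrees of freedom to dense matrix rank, and bound the bias of seed counting from below.
- In Section 4, we determine how well signals with one degree of freedom approximate general signals, and show that they are as hard to estimate as the whole smoothness class.
- In Section 5, we discuss remaining questions. All proofs are in the appendix.

## 2 Universality

### 2.1 Quadratic programs inside KTF

**Theorem 1.** *Let $A$ and $X$ be integer matrices with $p\le M$ columns, at most $M$ rows, and entries less than $2^b$ in absolute value, where $b\ge1$. Let $0<\epsilon<1$ and $N\ge C(Mb+\log(1/\epsilon))$. There exist integer arrays $\theta^*,y^*$, a subspace $\mathcal L\subset\mathbb R^n$ of dimension $\kappa+p$ with orthogonal projection $\Pi$, a number $\lambda_0$, and an injective linear map $U:\mathbb R^p\to\mathcal L^\perp$ satisfying*

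$$
X^{\mathsf T}X\preceq U^{\mathsf T}U\preceq X^{\mathsf T}X+\epsilon I,
$$

*such that for all $z\in\mathbb R^n$ and $\lambda>\lambda_0\|z\|_2$,*

$$
\hat\theta_\lambda(\lambda y^*+z)=\lambda\theta^*+\Pi z+U\hat\beta,\qquad
\hat\beta=\operatorname*{argmin}_{A\beta\ge0}\|z-U\beta\|_2^2. \tag{2}
$$

*This fit has $\widehat{\mathrm{df}}=\kappa+2p-\operatorname{rank}(A_I)$, where $A_I$ consists of the rows of $A$ with $(A\hat\beta)_i=0$.*

**Remark 1.** As $z$ varies, $U^{\mathsf T}z$ ranges over $\mathbb R^p$. Thus (2) contains the general convex quadratic program over a rational polyhedral cone, with exact constraints and a Hessian perturbed by at most $\epsilon$. Examples are nonnegative least squares, isotonic regression on any partial order, and, after adding slack variables, any generalized lasso.

**Remark 2.** For fixed $\lambda$, the identity holds on a full-dimensional ball of responses. The embedded problem therefore survives small noise at every site.

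**Remark 3.** The proof treats one coordinate as time and keeps the fit equal to zero except on every $m$th layer. Windows in the time direction then say "keep this value" or "erase this value", and windows within a layer perform subtraction. These instructions suffice for any linear computation. They require both a second dimension and empty layers, that is, $d\ge2$ and $k\ge1$.

### 2.2 Optimization

**Corollary 1.** *Let $d=2$ and $a\ge1$. Suppose that (1), with $y$ and $\lambda$ integral and bounded by $Y$, can be solved to Euclidean accuracy $\delta$ in time $n^a\operatorname{polylog}(nY/\delta)$. Consider any $M$ linear inequalities with $b$-bit integer coefficients that have a solution in $[-1,1]^M$. Then a point of that cube violating each inequality by at most $\delta$ can be found, with probability at least $2/3$, in time*

$$
M^{2a}\operatorname{poly}\big(b,\log(M/\delta)\big).
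$$

**Remark 4.** A nearly linear high-accuracy solver for two-dimensional KTF, of any one order $k\ge1$, would thus solve dense linear programs in nearly the time needed to read them. The fastest general methods we know run in about matrix multiplication time (Cohen et al., 2021). For $k=0$, by contrast, the dual of (1) is a flow problem with separable convex costs, which is solvable to high accuracy in time $n^{1+o(1)}$ (Chen et al., 2022).

## 3 Degrees of freedom

### 3.1 Computational cost

Let $\omega>2$ be such that $M\times M$ matrices can be multiplied in $O(M^\omega)$ operations.

**Theorem 2.** *Let $d=2$.*

*(a) Given $A\in\{-1,0,1\}^{M\times M}$, a randomized algorithm using $O(M^2)$ operations on $O(\log M)$-bit integers produces an array $\theta^*$ with $n=O(M^2)$ entries such that, with probability at least $2/3$,*

$$
\widehat{\mathrm{df}}(\theta^*)=\kappa+2M-\operatorname{rank}(A).
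$$

*(b) For any $\theta$, $\widehat{\mathrm{df}}(\theta)$ can be computed exactly in $O(n^{\omega/2})$ arithmetic operations.*

**Remark 5.** Every array is a KTF fit for some response. So any improvement of the exponent in (b) would compute the ranks of these dense matrices in $O(M^{\omega'})$ time with $\omega'<\omega$. A linear-time algorithm would compute them in $O(M^2)$ time.

### 3.2 Bias of seed counting

The failure in Section 1.2 also occurs for random data, including pure noise.

**Theorem 3.** *Fix $\lambda,\sigma,R>0$. There is $c_0=c_0(k,d,\lambda,\sigma,R)>0$ such that for all large $N$ and all $\|\theta_0\|_\infty\le R$,*

$$
\mathbb E\,\mathrm{seed}(\hat\theta)\ \ge\ \mathrm{df}(\hat\theta)+c_0n .
$$

**Remark 6.** The nullity formula for degrees of freedom and the minimax theory in Sadhanala et al. (2021) are unaffected. Only the algorithm for evaluating the formula needs replacing, for instance by Theorem 2(b). The constant $c_0$ from our proof is very small.

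## 4 Signals with one degree of freedom

### 4.1 Approximation

The smallest value of $\widehat{\mathrm{df}}$ outside $\mathcal P$ is $\kappa+1$. For $d=1$ it is attained by discrete splines with one knot, and for $k=0$ by images with two constant patches. In all other cases these signals are far more expressive.

**Theorem 4.** *For every $\theta\notin\mathcal P$ there is an array $v$ with $\widehat{\mathrm{df}}(v)=\kappa+1$ and*

$$
\|\theta-v\|_q\le C\|D\theta\|_q\qquad\text{for all }1\le q\le\infty. \tag{3}
$$

*Conversely, if $\theta(x)=\sum_jx_j^m$, then every $v$ with $\widehat{\mathrm{df}}(v)\le n/2$ satisfies $\|\theta-v\|_q\ge c\|D\theta\|_q$ for all $q$.*

**Remark 7.** Since $D$ is bounded on $\ell_q$, (3) also gives $\|Dv\|_q\le C\|D\theta\|_q$. The approximation is as smooth as its target, up to a constant.

**Remark 8.** Let $s=(k+1)/d$ be the effective smoothness. If $\theta(x)=f(x/N)$ and $f$ has Lipschitz $k$th derivatives, then $\|\theta-v\|_\infty=O(n^{-s})$. For $s>1/2$ the unnormalized distance $\|\theta-v\|_2$ tends to zero, so no test can asymptotically distinguish $\theta$ from $v$.

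### 4.2 Lower bounds on estimation risk

**Corollary 2.** *Fix $\sigma>0$, and let $\mathcal E_n=\{\theta:\|D\theta\|_1\le n^{1-s},\ \widehat{\mathrm{df}}(\theta)=\kappa+1\}$. Then*

$$
\inf_{\tilde\theta}\sup_{\theta_0\in\mathcal E_n}\frac1n\mathbb E\|\tilde\theta-\theta_0\|_2^2=
\begin{cases}
\Omega(n^{-s}) & s\le1/2,\\
\Omega(n^{-2s/(2s+1)}) & s>1/2.
\end{cases}
$$

**Remark 9.** Up to log factors, these are the rates of Sadhanala et al. (2021) for the entire class $\{\|D\theta\|_1\le n^{1-s}\}$. In one dimension, few well-separated knots yield a nearly parametric rate (Guntuboyina et al., 2020). On a lattice, no estimator has such a guarantee in terms of $\widehat{\mathrm{df}}(\theta_0)$ alone.

### 4.3 Summary

| | $d=1$ | $k=0$ | $k\ge1$, $d\ge2$ |
|---|---|---|---|
| Computing $\widehat{\mathrm{df}}$ | count knots | count patches | contains matrix rank |
| Signals with $\widehat{\mathrm{df}}=\kappa+1$ | one knot | two patches | approximate every signal as in (3) |

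## 5 Discussion

We have shown that the simple structure of univariate trend filtering and of total variation denoising does not extend to their common generalization. We end with two questions.

**Typical data.** The instances in Theorem 1 are artificial, and Theorem 3 holds $\lambda$ fixed. We do not know the size of the seed-counting bias when $\lambda$ grows at the minimax rate. Corollary 1 also leaves room for fast solvers at moderate accuracy, as observed empirically for ADMM by Sadhanala et al. (2021).

**Higher dimensions.** The construction for Theorem 1 uses a single plane of the lattice. Using whole layers may give stronger quantitative reductions when $d\ge3$.

## References

AIM Minimum Rank–Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra Appl.* 428.

N. Alon and R. Yuster (2013). Matrix sparsification and nested dissection over arbitrary fields. *J. ACM* 60.

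L. Ambrosio, S. Aziznejad, C. Brena and M. Unser (2024). Linear inverse problems with Hessian–Schatten total variation. *Calc. Var.* 63.

L. Ambrosio, C. Brena and S. Conti (2023). Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554.

E. M. Bronshtein (1978). Extremal convex functions. *Siberian Math. J.* 19.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.

M. B. Cohen, Y. T. Lee and Z. Song (2021). Solving linear programs in the current matrix multiplication time. *J. ACM* 68.

J. De Loera and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.

M. Ding, R. Kyng and P. Zhang (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*.

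A. George (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10.

A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48.

A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

O. Ibarra, S. Moran and R. Hui (1982). A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3.

S. Johansen (1974). The extremal convex functions. *Math. Scand.* 34.

H. T. Kung and C. E. Leiserson (1979). Systolic arrays (for VLSI). *Sparse Matrix Proceedings 1978*.

R. Kyng and P. Zhang (2017). Hardness results for structured linear systems. *FOCS*.

X. Li and F. Chen (2011). On the instability in the dimension of splines spaces over T-meshes. *Comput. Aided Geom. Design* 28.

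W. F. McColl (1981). Planar crossovers. *IEEE Trans. Comput.* 30.

D. Průša and T. Werner (2015). Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.* 37.

V. Sadhanala, Y.-X. Wang, A. J. Hu and R. J. Tibshirani (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758. Numbering refers to the arXiv text.

V. Sadhanala, Y.-X. Wang, J. Sharpnack and R. J. Tibshirani (2017). Higher-order total variation classes on grids: minimax theory and trend filtering methods. *NeurIPS*.

R. J. Tibshirani and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.

A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs

### A.1 Histories and their traces

We use the following extrapolation bound.

**(E)** If a sequence on at most $N$ consecutive integers has all its $m$th differences, and its values at some $m$ points, bounded by $\delta$, then it is bounded by $N^C\delta$.

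Indeed, the sequence is an $m$-fold partial sum of its differences plus a polynomial of degree at most $k$, which Lagrange interpolation controls.

Consider a box $\Lambda\times[H]$, with $\Lambda\subset\mathbb Z^{d-1}$ and all sides between $2m$ and $N$. We call points of $\Lambda$ *cells*, vectors in $\mathbb R^\Lambda$ *states*, and the last coordinate the *height*. A *history* is a sequence of states $u=(u_1,\dots,u_T)$ with $T=\lfloor H/m\rfloor$. Its *trace* is the array

$$
\operatorname{tr}(u)(x,mt)=(-1)^{kt}u_t(x),
$$

which is zero at heights not divisible by $m$. A *relation* is an equation of one of the forms

$$
\text{(R1) } u_t(x)=0,\qquad \text{(R2) } u_{t+1}(x)=u_t(x),\qquad \text{(R3) } (Du_t)_w=0,
$$

where $w$ is a window of $\Lambda$. A history is *guarded* if $u_T=u_{T-1}$ and there is a set $G$ of $m$ values of the first coordinate such that $u_t(x)=0$ for all $t$ whenever $x_1\in G$.

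**Lemma 1.** *Let $u$ be guarded, let $\delta\ge0$, and suppose $|(D\eta)_w|\le\delta$ for every window tight for $\operatorname{tr}(u)$. Then there are $P\in\mathcal P$ and a history $\tilde u$ such that $\|\eta-P-\operatorname{tr}(\tilde u)\|_\infty\le N^C\delta$, and $\tilde u$ satisfies every relation satisfied by $u$, with error at most $N^C\delta$.*

*Proof.* Let $P$ interpolate $\eta$ on $G\times G_2\times\dots\times G_d$, where each $G_j$ has $m$ elements. All windows within a slice $x_1\in G$ are tight. Applying (E) in directions $2,\dots,d$ bounds $\eta-P$ on these slices. All windows within a layer of height not divisible by $m$ are also tight, so (E) in direction 1 bounds $\eta-P$ on these layers. Define $\tilde u$ so that its trace equals $\eta-P$ on the remaining layers.

It remains to identify relations with windows. This is immediate for (R3). On a trace, the vertical window over $x$ with heights $mt,\dots,mt+m$ has value $\pm(u_{t+1}(x)-u_t(x))$, which gives (R2). For $t<T$, the window with heights $mt-m+1,\dots,mt+1$ contains only one multiple of $m$, because $m\ge2$. Its value is $\pm m\,u_t(x)$, which gives (R1). Finally, (R1) at time $T$ follows from (R1) at time $T-1$ and (R2). ∎

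### A.2 Programs

A *step* gives each cell one of three instructions: *clear* it, *keep* it, or *solve* for it. To solve for a cell, choose a window containing it whose other cells are kept, and assign the value that makes this window vanish. These instructions are relations of types (R1), (R2) and (R3), and they determine the next state linearly. Cells we do not mention are kept. A *program* is a sequence of steps.

Suppose a window holds a single nonzero value, at position $j\in\{0,\dots,m\}$. Solving for position $i$ and then clearing position $j$ *moves* the value and multiplies it by $-\gamma_j/\gamma_i$. A move between the two ends of a window is a *jump*, and has factor $(-1)^k$.

Along one line in direction 1, call every $(2m)$th cell a *station*, and every tenth station a *register*.

**Lemma 2.** *On states supported on the registers, each of the gates*

$$
a\mapsto0,\ -a,\ 2a,\qquad (a,a')\mapsto(a\pm a',a'),\ (a,a'\pm a),\ (a',a),
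$$

*acting on one register or two adjacent registers, is performed by a program of at most $C$ steps. All intermediate values are combinations of $a,a'$ with bounded coefficients in $m^{-1}\mathbb Z$. Gates on disjoint registers can run simultaneously.*

*Proof.* Two jumps move a value unchanged to an empty adjacent station. Omitting the first clearing copies it.

Now let stations $x$ and $x+2m$ hold $a$ and $a'$.

1. Using the window $[x+2m,x+3m]$, move $a'$ one cell to the right, where it becomes $a'/m$.
2. Bring it to $x+1$ by two jumps.
3. Solve for $x+m$ in $[x,x+m]$, obtaining $(-1)^k(a-a')$.
4. Clear $x$ and $x+1$, and jump back to $x$.

This performs the subtraction $(a,a')\mapsto(a-a',0)$ on adjacent stations.

Negation is then $(a,0)\to(0,a)\to(-a,0)$. To double a value, copy it, negate the copy, and subtract. To add or subtract the right-hand register, bring a copy of it next to the left-hand one, negate it if needed, and subtract. The mirror image gives the other two additions. A swap is

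$$
(a,a')\to(a+a',a')\to(a+a',-a)\to(a',-a)\to(a',a).
$$

Each gate uses only cells between its registers or within three stations of them, so gates on disjoint registers do not interfere. ∎

A *round* is a set of simultaneous gates, padded to a common length and followed by a step clearing all cells that are not registers.

### A.3 Proof of Theorem 1

We may assume that $A$ has no zero rows and that $X$ has at least one row.

**The program.** Let $F$ consist of the rows of $A$ followed, for each row $X_i$ of $X$, by the $m+1$ rows $\gamma_0X_i,\dots,\gamma_mX_i$. Write $F=\sum_{l<b+m}2^lF^{(l)}$ with $F^{(l)}$ having entries in $\{0,\pm1\}$. Start with an input $\xi\in\mathbb R^p$ in $p$ consecutive registers, next to one empty *accumulator* register for each row of $F$. The program has three stages.

1. For each $l$ in decreasing order, double all accumulators. Then exchange the block of accumulators with the block of inputs by $O(M)$ rounds of adjacent swaps, preserving the order within each block. Accumulator $i$ meets input $j$ once, and just before their swap we add $F^{(l)}_{ij}\xi_j$ to it. At the end, the accumulators hold $F\xi$.
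2. Double all accumulators belonging to $X$ simultaneously, $L$ times, where $L=\lceil C(b+\log M+\log(1/\epsilon))\rceil$.
3. Clear everything except the accumulators holding $A\xi$.

A run has $T_0\le C(Mb+L)$ states and uses $O(M)$ cells. Form a history from the run on $\xi$, then the run on $\xi'$ in reverse order, then zero states. By the assumption on $N$, it fits in the lattice with room to be guarded. Let $\tau(\xi,\xi')$ be its trace.

**The base point.** Let $w_i$ be the vertical window joining times $T_0$ and $T_0+1$ at the accumulator for row $i$ of $A$. Then

$$
(D\tau(\xi,\xi'))_{w_i}=\pm(A(\xi-\xi'))_i. \tag{4}
$$

On every other window, $D\tau(\xi,\xi')$ is a linear function of $\xi$ alone or of $\xi'$ alone. Let $Z$ be the set of windows on which this function is identically zero.

Draw the coordinates of $\xi^*$ independently and uniformly from $\{m,2m,\dots,3dnm\}$. A nonzero linear function vanishes at $\xi^*$ with probability at most $1/(3dn)$, and there are at most $dn$ windows. So with probability at least $2/3$, the integer array $\theta^*=\tau(\xi^*,\xi^*)$ has tight set exactly $Z\cup\{w_i\}$. Fix such a $\xi^*$.

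**The solution space.** We claim that for every $\eta$ there are $P\in\mathcal P$ and $\xi,\xi'$ with

$$
\|\eta-P-\tau(\xi,\xi')\|_2\le(N2^{b+L})^C\max_{w\in Z}|(D\eta)_w|. \tag{5}
$$

Call the maximum $\delta$. Apply Lemma 1 to the history of a generic pair of inputs, whose tight set is exactly $Z$. Up to errors $N^C\delta$, the resulting $\tilde u$ has the following properties. It is supported on the input registers at times $1$ and $2T_0$. It follows the program forward from time $1$ and backward from time $2T_0$. It vanishes after time $2T_0$.

Let $\xi,\xi'$ be the contents of its input registers at those two times. By linearity, its deviation from the exact history is a sum of at most $n$ propagated errors. By the end of the current round, a unit error in one cell has become an error of size at most $C$ in at most two registers. In later rounds, inputs are only moved or cleared, and an accumulator receives each input at most once between doublings. The error therefore never exceeds $C2^{b+L}$. This proves (5).

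Traces vanish on at least $m$ whole layers, so no nonzero trace lies in $\mathcal P$. Hence (5) gives

$$
\ker D_Z=\mathcal L\oplus E\mathbb R^p,\qquad \mathcal L=\mathcal P\oplus\{\tau(\xi,\xi):\xi\in\mathbb R^p\},\qquad E\beta=\tfrac12\tau(\beta,-\beta). \tag{6}
$$

This space has dimension $\kappa+2p$.

**The design.** Write $E\beta=E_0\beta+E_1X\beta$, where the second term is the part of the trace produced by the doubling gates in stage 2 and its reversal. The two parts have disjoint supports. The columns of $E_1$ are disjoint translates of one another, with a common norm $\mu\ge2^L$.

Each column is a combination of $m+1$ equally spaced translates of one array in direction 1, with weights $\gamma_0,\dots,\gamma_m$. It is therefore orthogonal to $\mathcal P$. It is also orthogonal to every $\tau(\xi,\xi)$, because times $t$ and $2T_0+1-t$ contribute with opposite signs. Thus $\Pi E_1=0$.

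The map $U=\mu^{-1}(I-\Pi)E$ is injective by (6), and

$$
U^{\mathsf T}U=X^{\mathsf T}X+\mu^{-2}E_0^{\mathsf T}(I-\Pi)E_0 .
$$

The matrix $E_0$ has at most $CM^2(Mb+L)$ nonzero entries, each at most $C2^b$ in absolute value. By the choice of $L$, the last term has norm at most $\epsilon$.

**The KTF problem.** Define a vector $\nu$ indexed by windows as follows. Put $\nu_w=0$ on $Z$. Let $\nu_{w_i}$ be the sign in (4). Elsewhere put $\nu_w=\operatorname{sign}(D\theta^*)_w$. Let $y^*=\theta^*+D^{\mathsf T}\nu$.

With $y=\lambda y^*+z$ and $\theta=\lambda\theta^*+\eta$, the criterion (1) equals, up to a constant,

$$
\tfrac12\|z-\eta\|_2^2+\lambda\big(\|D\theta\|_1-\nu^{\mathsf T}D\theta\big).
$$

The bracket is convex, nonnegative, and zero at $\eta=0$. Since proximal maps are nonexpansive, the minimizer satisfies $\|\hat\eta\|_2\le\|z\|_2$.

If $\lambda>2^m\|z\|_2$, then near $\hat\eta$ the windows that are not tight for the integer array $\theta^*$ keep their signs, and contribute nothing to the bracket. By convexity, $\hat\eta$ also minimizes

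$$
\tfrac12\|z-\eta\|_2^2+\lambda\Psi(\eta),\qquad
\Psi(\eta)=\sum_{w\in Z}|(D\eta)_w|+2\sum_i\big(\nu_{w_i}(D\eta)_{w_i}\big)_- . \tag{7}
$$

By (4) and (6), the zero set of $\Psi$ is the cone $\mathcal K=\mathcal L\oplus\{U\beta:A\beta\ge0\}$. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the total violation of its constraints. So $\operatorname{dist}(\eta,\mathcal K)\le\lambda_0\Psi(\eta)$ for some $\lambda_0\ge2^m$.

Let $\eta^\circ=\Pi z+U\hat\beta$ be the projection of $z$ onto $\mathcal K$. For every $\eta$,

$$
\tfrac12\|z-\eta\|_2^2-\tfrac12\|z-\eta^\circ\|_2^2\ge-\langle z-\eta^\circ,\eta-\eta^\circ\rangle\ge-\|z\|_2\operatorname{dist}(\eta,\mathcal K).
$$

Thus $\eta^\circ$ minimizes (7) when $\lambda>\lambda_0\|z\|_2$, proving (2). The tight windows of the fit are $Z$ and those $w_i$ with $(A\hat\beta)_i=0$. The formula for $\widehat{\mathrm{df}}$ follows from (4) and (6). ∎

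### A.4 Proof of Corollary 1

Let the system be $A_0\zeta\ge b_0$. With $\beta=(\zeta,t)$, let $A\beta\ge0$ express $A_0\zeta\ge tb_0$ and $-t\le\zeta_j\le t$. Use the preceding construction with $X=0$, $\epsilon=1/2$ and $N=O(Mb)$. Running the program on the random input $\xi^*$ computes $\theta^*$ and $y^*$ in $O(n)$ arithmetic operations. Below, $K$ denotes quantities bounded by $(M2^b)^C$.

The (R1) windows at the input registers, at times $1$ and $2T_0$, give an integer matrix $W$ with bounded entries and $O(1)$ nonzeros per row such that

$$
W\big(P+\tau(\xi,\xi')\big)=m(\xi-\xi').
$$

Let $z$ be the last row of $W$, and solve KTF at $\lambda y^*+z$ for a large integer $\lambda$. Put $(\zeta,t)=W\hat\eta$, so that $t=\langle z,\hat\eta\rangle$.

If $\zeta_0\in[-1,1]^M$ is feasible, then $\eta_0=E(\zeta_0,1)$ has $\Psi(\eta_0)=0$, $\langle z,\eta_0\rangle=m$ and $\|\eta_0\|_2\le K$. Comparing $\hat\eta$ in (7) with the best positive multiple of $\eta_0$ gives $t\ge1/K$. Comparing it with $0$ gives $\Psi(\hat\eta)\le C/\lambda$. By (4) and (5), it follows that $A(\zeta,t)\ge-K/\lambda$ entrywise.

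The bounds on $t$ and $A(\zeta,t)$ persist, with larger $K$, if $\hat\eta$ is computed only to accuracy $1/\lambda$. Take $\lambda=\lceil(M2^b)^C/\delta\rceil$ with $C$ large. Then $\zeta/t$, clipped to the cube, violates each inequality by at most $\delta$. All data are integers of size at most $(M2^b/\delta)^C$, and $n=O(M^2b^2)$. ∎

### A.5 Proof of Theorem 2

For (a), take the base point $\theta^*$ from Section A.3, with $X=0$, $b=1$ and $\epsilon=1/2$. The formula follows from (4) and (6).

For (b), let $V_Q$ be the space of arrays on a rectangle $Q$ that vanish under the tight windows contained in $Q$. Call the outer $m$ layers of $Q$ its *rim*. We recursively compute $\dim V_Q$ and a basis for the restriction of $V_Q$ to the rim.

Cut $Q$ into four nearly equal quadrants. Their rims contain the rim of $Q$ and every window of $Q$ that crosses a cut. Regard the tight crossing windows as a linear map on the direct sum of the four stored spaces. Then $\dim V_Q$ is the sum of the four stored dimensions minus the rank of this map. Restricting its kernel to the rim of $Q$ gives the new stored space.

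If $Q$ has side $r$, these matrices have size $O(r)$. Their ranks, kernels and bases cost $O(r^\omega)$ operations (Ibarra et al., 1982). Since $\omega>2$, the total cost is $O\big(\sum_j4^j(N/2^j)^\omega\big)=O(N^\omega)$. ∎

### A.6 Proof of Theorem 3

**A bad pattern.** Apply Section A.3 with $X=0$, $\epsilon=1/2$ and the $1\times1$ matrix $A=(\ell)$, where $\ell$ is a large prime. This gives $\theta^*$ on a cube $Q$ of side $O(\log\ell)<\ell$, with $\widehat{\mathrm{df}}(\theta^*)=\kappa+1$.

Modulo $\ell$, all its tight windows annihilate the $\kappa$ monomials and the integer arrays $\tau(m,0)$ and $\tau(0,m)$. These arrays are independent modulo $\ell$, as one sees from the empty layers and then the input registers. Since $\ell$ exceeds the side of $Q$, a solution modulo $\ell$ is determined on a piece by any $m$ of its values there. Hence $\mathrm{seed}(\theta^*)\ge\kappa+2$.

**An open set of responses.** Consider responses $\theta+\lambda D^{\mathsf T}\nu$ on $Q$, where $D\theta$ has the same signs and zeros as $D\theta^*$. Let $\nu$ equal those signs on nontight windows and lie in $(-1,1)$ on tight ones. The optimality conditions show that the KTF fit on $Q$ is $\theta$. These responses form an open set, because the tight rows of $D$ span $V(\theta^*)^\perp$. Fix a ball $O$ inside it.

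**Isolating the pattern.** Surround $Q$ by a collar of width $m$. Consider the event that $y$ is within $1$ of $\Gamma^r$ at each collar site at $\ell_\infty$ distance $r$ from $Q$, and that $y_Q\in O+\lambda g$. We now specify $\Gamma$ and $g$.

We always have $\|\hat\theta-y\|_\infty\le d2^m\lambda$. So if $y_Q$ is bounded and $\Gamma$ is large, then on each window crossing the boundary of $Q$, the value of $D\hat\theta$ is nonzero and has the sign of the coefficient of the outermost site. Let $g$ be the sum of these rows of $D$, multiplied by these signs and restricted to $Q$. It does not depend on $\Gamma$, which we fix large enough for all $y_Q\in O+\lambda g$.

On the event, the optimality conditions show that $\hat\theta_Q$ is the KTF fit on $Q$ to $y_Q-\lambda g\in O$. This holds whatever the remaining responses are. The event has probability bounded below uniformly over $\|\theta_0\|_\infty\le R$.

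Pack $\Omega(n)$ disjoint copies of $Q$ and its collar into the lattice. No tight window or piece crosses the boundary of a copy for which the event occurs. Thus $\widehat{\mathrm{df}}$ and $\mathrm{seed}$ both add over these copies and the rest of the lattice. Each such copy contributes at least $1$ to $\mathrm{seed}-\widehat{\mathrm{df}}$, and the rest contributes at least $0$. Taking expectations completes the proof. ∎

### A.7 Proof of Theorem 4

For the converse, every entry of $D\theta$ equals $m!$. If $\widehat{\mathrm{df}}(v)\le n/2$, then at least $n/2$ of the at most $dn$ windows are tight for $v$. Therefore

$$
d2^m\|\theta-v\|_q\ge\|D(\theta-v)\|_q\ge(2d)^{-1/q}\|D\theta\|_q .
$$

For (3), we approximate $\theta$ by polynomials on bricks of bounded size, then add traces that tie all these polynomials to one parameter. We use a constant $L_0$ and a multiple $h\ge2L_0$ of $m$. Until $h$ is fixed, no constant depends on it.

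If $N<h$, choose $v_0\notin\mathcal P$ with a maximal tight set. Maximality gives $\widehat{\mathrm{df}}(v_0)=\kappa+1$. By equivalence of norms, the projection of $\theta$ onto $\mathcal P$ plus a small multiple of $v_0$ satisfies (3). Assume now that $N\ge h$.

**Bricks.** Cut each of the first $d-1$ axes into intervals with lengths in $[L_0,2L_0)$. Color the resulting vertical columns like a checkerboard. Cut the last axis into intervals $I_1,I_2,\dots$ of length $h$, allowing the last to have length in $[h,2h)$.

Divide black columns into bricks over $I_1\cup I_2,\ I_3\cup I_4,\dots$, and white columns into bricks over $I_1,\ I_2\cup I_3,\dots$. Two bricks are *neighbors* if their columns share a face and they cover a common $I_i$. The staggering makes this graph connected. Its degree is at most $4d$.

**Rounding.** Let $r_B$ be the largest $|(D\theta)_w|$ over windows meeting the brick $B$. Let $\delta_B$ be the smallest integer power of $2$ that is at least

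$$
\max_{B'}\ (8d)^{-\operatorname{dist}(B,B')}\,r_{B'},
$$

where dist is graph distance. This maximum is positive because $\theta\notin\mathcal P$. For neighbors, $\delta_B/\delta_{B'}$ is a power of $2$ bounded by $16d$. Since $\sum_{B'}(8d)^{-\operatorname{dist}(B,B')}\le2$ and a window meets at most two bricks,

$$
\|(\delta_B)_B\|_q\le4\|(r_B)_B\|_q\le8\|D\theta\|_q\qquad\text{for all }q. \tag{8}
$$

On a corner cube of $m^d$ sites of $B$, round $\theta$ to multiples of $\delta_B$, and let $S_B\in\mathcal P$ interpolate these values. Extrapolation along windows has integer coefficients, so $S_B$ takes all its values in $\delta_B\mathbb Z$. By (E), $|\theta-S_B|\le h^C\delta_B$ on $B$.

Let $S$ equal $S_B$ on each $B$. For a window $w$ crossing between neighbors $B$ and $B'$,

$$
(DS)_w=i\min(\delta_B,\delta_{B'})\quad\text{for an integer }|i|\le h^C. \tag{9}
$$

**Excursions.** In each brick's cross-section, choose a guard set $G$ of $m$ pairwise nonadjacent values of $x_1$, at distance more than $m$ from both ends. Also reserve working space for two registers, avoiding $G$ and at distance more than $m$ from the boundary. These requirements determine $L_0$. The *resting state* has a value $\varepsilon_B>0$ in the first register and zero elsewhere.

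For each cell $x$ with $x_1\notin G$, fix a route from that register to $x$ by moves of length one or two that never land in $G$. The route multiplies a value by a nonzero rational from a fixed finite set.

An *excursion* starts at rest. It multiplies the value by a nonzero integer $g$ using Horner's rule and Lemma 2, leaving the second register empty. It moves the result to $x$, and then passes through the same states in reverse order. It takes at most $C\log(2|g|)$ steps, and its values are at most $C|g|\varepsilon_B$.

Take $\varepsilon_B=\delta_B/K_0$, where $K_0=K_0(k,d)$ is a sufficiently divisible integer. At the turning point, the trace can then show at $x$ any nonzero value

$$
i\,\delta_{B'}/\gamma_l,\qquad i\in\mathbb Z,\quad |i|\le h^C,\quad 0\le l\le m, \tag{10}
$$

where $B'$ is $B$ or a neighbor. This requires only $|g|\le h^C$.

Let $\tau_B$ be the trace of any history on $B$ made of rests and excursions, starting at rest and ending with two resting states. We claim that, on $B$,

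$$
V(\tau_B)=\mathcal P\oplus\mathbb R\tau_B. \tag{11}
$$

Apply Lemma 1 with $\delta=0$. By (R1), $\tilde u$ is a multiple of the resting state at each resting time, and by (R2) the multiple is constant during a rest. In an excursion, the initial multiple propagates forward to the turning point, and the final multiple propagates backward to it. The state there is nonzero, so the two multiples agree. This proves (11).

**Contacts.** Let $B,B'$ be neighbors in direction $j<d$, with $B$ first. A window crossing between them is specified by its number $a\in[m]$ of sites in $B$, its $d-2$ transverse coordinates, and its height.

Suppose an array equals $P\in\mathcal P$ on $B$ and $P'\in\mathcal P$ on $B'$. For each $a$, its window value is a polynomial of degree at most $k$ in each transverse coordinate and in the height. On a fixed line, the $m$ window values determine $P-P'$ at the last $m$ sites of $B$, by a triangular system.

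For every $a$ and every transverse position in a corner grid of $m^{d-2}$ points, choose $m$ distinct heights divisible by $m$. This gives $\kappa$ *probe windows*, and by the previous paragraph they all vanish only if $P=P'$. Choose one further crossing window on that grid, the *link*, at another such height.

To schedule them, fix $2(d-1)(\kappa+1)$ multiples of $m$ in each $I_i$, at distance at least $ch$ from one another and from the ends. Split these into groups of size $\kappa+1$. The pair $B,B'$ uses the group indexed by $j$ and by the parity of the position of $B$'s column in direction $j$. Each brick then has all its probes and links at well-separated heights.

We now prescribe the histories.

- At a probe, $B'$ rests. The brick $B$ shows, at its boundary cell in that window, the value making the window tight for $S+\tau_B$.
- At the link, $B'$ shows $\delta_{B'}$ at its boundary cell. The brick $B$ shows the value making the window tight for $S+\tau_B+\tau_{B'}$.

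When the required value is zero, $B$ rests instead. Resting values lie outside all these windows. By (9), every required nonzero value has the form (10), so each excursion spans at most $C\log h$ layers. Fix $h$ so large that the excursions fit between the scheduled heights. The bricks rest at all other times.

**Conclusion.** Put $v=S+\sum_B\tau_B$. Then $|\theta-v|\le C\delta_B$ on $B$, and bricks have bounded size, so (8) gives (3).

Let $\eta\in V(v)$ and take neighbors $B,B'$ as above. By (11), after subtracting a multiple of $v$, we have $\eta=P$ on $B$ and $\eta=P'+t\tau_{B'}$ on $B'$. The probes give $P=P'$, and the link then gives $t=0$.

Thus $\eta$ belongs to $\mathcal P+\mathbb Rv$ on every pair of neighbors. This representation is unique on each brick, and the neighbor graph is connected. Hence $V(v)=\mathcal P\oplus\mathbb Rv$. ∎

### A.8 Proof of Corollary 2

Sample a fixed smooth bump at width $r$, scale it to Euclidean norm $a\sigma$, and place $J$ copies $\phi_1,\dots,\phi_J$ at the centers of disjoint cubes of side $2r$. For $e\in\{0,1\}^J$, the signal $\theta_e=\sum_ie_i\phi_i$ satisfies

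$$
\|D\theta_e\|_2\le Ca\sigma r^{-m}\sqrt J,\qquad \|D\theta_e\|_1\le Ca\sigma Jr^{d/2-m}.
$$

For $J\ge8$, the Varshamov–Gilbert bound gives at least $2^{J/8}$ nonzero words $e$ at pairwise Hamming distance at least $J/8$ (Tsybakov, 2009, Lemma 2.9). Apply Theorem 4 to these signals, obtaining arrays $v_e$.

If $r$ is at least a large constant $r_0$, then $\|v_e-\theta_e\|_2\le a\sigma\sqrt J/10$. The distances between the $v_e$ therefore lie between $a\sigma\sqrt J/7$ and $2a\sigma\sqrt J$, and the Kullback–Leibler divergences are at most $2a^2J$. For a small absolute constant $a$, Fano's inequality gives a risk of $\Omega(J/n)$ over this family.

By Remark 7, $\|Dv_e\|_1\le Ca\sigma Jr^{d/2-m}$. For $s\le1/2$, take $r=r_0$ and $J\asymp n^{1-s}$. For $s>1/2$, take $r^d\asymp n^{2s/(2s+1)}$ and $J\asymp n^{1/(2s+1)}$. With a small enough constant in $J$, the bumps fit in the lattice and every $v_e$ lies in $\mathcal E_n$. This gives the stated rates. ∎
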